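# Assigning the Dynamics of Weakly Coupled Heterogeneous Oscillators with Charge-Balanced Pulses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most brain stimulators repeat a programmed train of charge-balanced pulses without measuring the state. In a linear model, such a train shifts the state but cannot change its stability. This paper asks which dynamics it can impose on $N\ge2$ coupled oscillators. The input is scalar and consists of symmetric biphasic pulses, with any prescribed amplitude bound and cycle length. We first consider phase oscillators that satisfy an explicit heterogeneity condition and whose response curves have zeros of one common order. Below a coupling threshold, the period map can approximate every diffeomorphism of the $N$-torus isotopic to the identity, with all derivatives, if and only if the coupling graph is strongly connected. The threshold is independent of the target and of the accuracy. For weakly coupled limit-cycle oscillators of any dimension, the heterogeneity condition and strong connectivity of the averaged coupling give the same freedom on an attracting torus. The results concern the state at the end of each period and do not bound the period.

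## 1. Introduction

Deep brain stimulation acts on many rhythmically firing neurons through very few electrodes. Its current is limited in amplitude, and each pulse must withdraw the charge it injects. In routine use the device also runs in open loop, repeating one pattern whatever the neurons do. It is not known how much such an input can accomplish.

Qin et al. (2025) posed this as a control problem. For linear systems, they asked when a repeated charge-balanced block moves a known initial state to a target, and they named nonlinear dynamics as an open direction. An open-loop device, however, does not know the initial state. To remove a pathological rhythm it must change which states attract and which repel. A linear model cannot describe this, because the linear part of its period map is independent of the input. We therefore take the *whole period map* as the object to be controlled, and study it for oscillator networks.

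**Related work.** Ruan et al. (2026) obtained exact charge-balanced controllability and stabilizability criteria for linear systems, with stabilization by feedback. For oscillators, balanced waveforms have been optimized for spike timing and desynchronization (Dasanayake and Li, 2015; Mau and Rosenblum, 2022). A common input can steer or entrain uncoupled ensembles and shape their distributions (Li et al., 2013; Zlotnik et al., 2016; Monga and Moehlis, 2019). Stabilization by zero-mean forcing is the subject of vibrational control (Meerkov, 1980).

Control of entire maps was achieved by Agrachev and Caponigro (2009) using state feedback. Agrachev and Sarychev (2022) obtained open-loop uniform approximation on the $N$-torus with a specially designed driftless system that has $4N$ inputs. Recent work with drift treats volume-preserving maps (Agrachev and Kazandjian, 2026) or small-time control with unbounded inputs (Kazandjian et al., 2025; Beauchard and Pozzoli, 2026). Here there is one small, balanced input, and the drift may have attractors.

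**Contribution.** For weakly coupled phase oscillators satisfying Assumptions 3 and 4, Theorem 10 shows that balanced pulses can approximately run the network backward in time. It also shows that every map isotopic to the identity can be approximated exactly when the graph is strongly connected. A fixed pulse train can then imitate the flow map of any smooth feedback law, or make any finite list of phase patterns the only attractors of the period map. Theorem 16 proves a sufficient condition for full limit-cycle models, with no error due to phase reduction.

The proofs tune one pulse train, using KAM theory, so that the coupled network becomes exactly quasi-periodic. This makes its pulses reversible and reduces the problem to a calculation with Fourier modes.

## 2. Problem Formulation

Consider a system with a scalar input,
$$\dot x=f(x)+g(x)u. \tag{1}$$
All data are $C^\infty$. Fix an amplitude bound $a>0$ and a block length $\tau>0$, both of which may be arbitrarily small.

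**Assumption 1.** Each block of length $\tau$ contains one pulse, with parameters $c=(w,r,s)$ in
$$\mathcal C=\{|w|<a,\ r>0,\ s>0,\ r+2s<\tau\}.$$
Measured from the start of the block, $u=w$ on $[r,r+s)$, $u=-w$ on $[r+s,r+2s)$, and $u=0$ otherwise.

Every block is thus charge-balanced. Writing $e^{tX}$ for the flow of $X$, the block map is
$$B_c=e^{(\tau-r-2s)f}\,e^{s(f-wg)}\,e^{s(f+wg)}\,e^{rf}. \tag{2}$$
A block with $w=0$ is a *pause*. A *train* $\mathbf c=(c_1,\dots,c_L)$ has the map $\Phi_{\mathbf c}=B_{c_L}\cdots B_{c_1}$. When the train is repeated, $\Phi_{\mathbf c}$ is the period map.

Let $\mathbb T^N=(\mathbb R/2\pi\mathbb Z)^N$ with $N\ge2$. Let $\mathrm{Diff}_0$ be the group of its diffeomorphisms that are smoothly isotopic to the identity.

**Definition 2.** A map is *attainable* if it is a $C^\infty$ limit of maps $\Phi_{\mathbf c}$. A system on $\mathbb T^N$ is *universal* if every element of $\mathrm{Diff}_0$ is attainable.

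We examine two models: phase oscillators in Section 3, and general limit-cycle oscillators in Section 4.

Limits and closures are in $C^\infty$ unless stated otherwise. We write $R_\beta(\theta)=\theta+\beta$, $\partial_j=\partial/\partial\theta_j$, and $e_j$ for the unit vectors. The pullback of a field is $\Phi^*X=(D\Phi)^{-1}X\circ\Phi$, and $[X,Y]=DY\,X-DX\,Y$. Hence $\frac{d}{dt}(e^{tX})^*Y=(e^{tX})^*[X,Y]$.

## 3. Phase Oscillators

In this section, (1) has the form
$$\dot\theta_j=\omega_j+F_j(\theta)+Z_j(\theta_j)u,\qquad j=1,\dots,N, \tag{3}$$
with $\omega_j>0$. The coupling $F$ need not be pairwise and may include frequency detuning. The phase response curve $Z_j$ has Fourier coefficients $\hat Z_j(m)$.

**Assumption 3 (Heterogeneity).** For every $j$, $\hat Z_j(1)\ne0$. Moreover, $|\hat Z_j(1)|\ne m|\hat Z_l(m)|$ whenever $l\neq j$ and $\omega_j=m\omega_l$ for an integer $m\ge1$.

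**Assumption 4.** Every $Z_j$ has a zero, and all zeros of all the $Z_j$ have the same finite order $d$.

Both assumptions hold for the standard curves $Z_j=b_j\sin\theta_j$ and $Z_j=b_j(1-\cos\theta_j)$ when the gains $b_j>0$ are distinct. The frequencies may then be arbitrary, and in particular equal.

The *coupling graph* has an edge $j\to l$ if $j\ne l$ and $\partial_jF_l\not\equiv0$. Write $j\preceq l$ if $j=l$ or a directed path leads from $j$ to $l$. For any preorder $\trianglelefteq$ on the nodes, set
$$\mathfrak T(\trianglelefteq)=\{X:\ \partial_jX_l\equiv0\text{ unless }j\trianglelefteq l\}.$$
These are exactly the fields whose flows preserve all the distributions $\mathcal D_l=\mathrm{span}\{\partial_j:j\not\trianglelefteq l\}$.

Let $\mathcal T$ be the group of maps joined to the identity by a smooth path of diffeomorphisms preserving the distributions of $\preceq$. It is closed in the diffeomorphism group, since a near-identity map that preserves them is joined to the identity by linear interpolation. By (2), every attainable diffeomorphism lies in $\mathcal T$.

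### 3.1 Reversible directions

We need to approximate maps together with parameters. A *family* is a smooth map $\sigma\mapsto\psi_\sigma$ from a closed cube, of any dimension, to the diffeomorphisms of $\mathbb T^N$. A class $\mathcal A$ of families is *closed* if it contains the identity and is stable under pointwise composition and under $C^\infty$ limits in $(\sigma,\theta)$. Single maps are regarded as constant families. Define
$$G=\{\Phi:\Phi,\Phi^{-1}\in\mathcal A\},\qquad
\mathfrak K=\{X: e^{\varphi(\sigma)X}\in\mathcal A\text{ for all smooth real }\varphi\}.$$
The set $G$ is a closed group. The next lemma adapts the Lie saturation method of Jurdjevic and Kupka (see Jurdjevic, 1997) and the use of recurrence to reverse a drift (Bonnard, 1981).

**Lemma 5.** Let $\mathcal A$ be a closed class.

(a) Let $\gamma_t$, $|t|<t_0$, be a smooth curve of diffeomorphisms with $\gamma_0=\mathrm{id}$. If $\gamma_{\varphi(\sigma)}\in\mathcal A$ for every smooth $\varphi$ with $|\varphi|<t_0$, then $\dot\gamma_0\in\mathfrak K$.

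(b) $\mathfrak K$ is a closed Lie algebra, and $\Phi^*\mathfrak K=\mathfrak K$ for $\Phi\in G$. Flows of smooth time-dependent fields with values in $\mathfrak K$ lie in $G$.

(c) If a product of maps in $\mathcal A$ is smoothly conjugate to a rotation, then every factor lies in $G$.

*Proof.* (a) Euler's scheme converges for the flow of $\dot\gamma_0$ and for all its variational equations. Thus $(\gamma_{\varphi/n})^n\to e^{\varphi\dot\gamma_0}$.

(b) Applying (a) to $e^{tX}e^{tY}$ shows that $\mathfrak K$ is a vector space. It is closed because flows depend continuously on fields. It is invariant because $e^{\varphi\Phi^*X}=\Phi^{-1}e^{\varphi X}\Phi$. Differentiating $(e^{tX})^*Y\in\mathfrak K$ gives $[X,Y]\in\mathfrak K$. A time-dependent flow is a limit of flows of piecewise constant fields.

(c) Let $\Psi=\Phi_L\cdots\Phi_1$ be the product. Its powers accumulate at the identity, so $\Psi^{-1}\in\mathcal A$. Then $\Phi_1^{-1}=\Psi^{-1}\Phi_L\cdots\Phi_2\in\mathcal A$. Hence $\Phi_1$ and $\Phi_L\cdots\Phi_2$ lie in $G$, and we continue with the remaining factors. ∎

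For (3), let $\mathcal A$ consist of the families that are limits of families $\Phi_{\mathbf c(\sigma)}$, where $\mathbf c(\cdot)$ is smooth with values in some $\mathcal C^L$, $L\ge0$. Lemma 5(a), applied to $B_c^{-1}B_{c+tv}$, gives
$$B_c\in G\quad\Longrightarrow\quad \delta_vB_c:=(DB_c)^{-1}\partial_vB_c\in\mathfrak K \tag{4}$$
for every direction $v$ in $\mathcal C$. Put $g_t=(e^{tf})^*g$, so that $\dot g_0=[f,g]$.

**Lemma 6.** (a) If $e^{\tau f}\in G$, then $\dot g_t$ and $g_t-g$ belong to $\mathfrak K$ for all real $t$.

(b) If $F=0$ and Assumption 3 holds, then $\mathfrak K$ contains $\partial_j$, $\cos\theta_j\,\partial_j$ and $\sin\theta_j\,\partial_j$ for every $j$.

*Proof.* (a) At $w=0$ we have $B_c=e^{\tau f}$ and
$$\delta_wB_c=\int_r^{r+s}(g_t-g_{t+s})\,dt.$$
Dividing by $s^2$ and letting $s\to0$ gives $\dot g_r\in\mathfrak K$ for $0<r<\tau$. Pullback by integer powers of $e^{\tau f}$, followed by continuity, extends this to all $r$. Integration gives $g_t-g\in\mathfrak K$.

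(b) Now $e^{\tau f}$ is a rotation, so (a) applies, with $g_t=\sum_l Z_l(\theta_l+\omega_lt)\partial_l$. Fix $j$. The long-time average of $e^{-\mathrm i\omega_jt}\dot g_t/(\mathrm i\omega_j)$ is
$$E=\sum_l\hat Z_l(m_l)e^{\mathrm im_l\theta_l}\partial_l,$$
where the sum is over those $l$ for which $m_l=\omega_j/\omega_l$ is an integer. Thus the complexification $\mathfrak K_{\mathbb C}$ contains $E$ and
$$\Lambda=\tfrac{\mathrm i}{2}[E,\bar E]=\sum_l m_l|\hat Z_l(m_l)|^2\partial_l .$$
The $l$th term of $E$ is an eigenvector of $[\Lambda,\cdot\,]$ with eigenvalue $\mathrm im_l^2|\hat Z_l(m_l)|^2$. By Assumption 3, the eigenvalue for $l=j$ differs from all the others. A polynomial in $[\Lambda,\cdot\,]$ therefore isolates $e^{\mathrm i\theta_j}\partial_j$. The bracket of this field with its conjugate is $-2\mathrm i\,\partial_j$. ∎

With coupling, $e^{\tau f}$ may have attractors, and then it is not recurrent. We shall replace it by a train conjugate to a rotation. Products of this kind were used for semigroups of circle maps by Kleptsyn et al. (2018).

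Fix a Diophantine rotation $R_\alpha$. Its powers are dense in the group of rotations. We use the following form of the theorem of Arnold and Moser, due to Herman (1979, Annexe); see also Haller et al. (2013).

> On a $C^\infty$ neighborhood of $R_\alpha$ there is a continuous map $\phi\mapsto(\lambda,h)\in\mathbb R^N\times\mathrm{Diff}_0$, equal to $(0,\mathrm{id})$ at $R_\alpha$, such that $\phi=R_\lambda\,hR_\alpha h^{-1}$.

**Lemma 7.** For every small $\eta>0$ there are an integer $\nu\ge2$ and $\delta>0$ with the following property. Let $\phi_\sigma$, $\sigma\in[-\delta,\delta]^N$, be $C^\nu$ maps of $\mathbb T^N$, continuous in $\sigma$ in the uniform norm, with
$$\|\phi_\sigma-R_{\alpha+\sigma}\|_{C^\nu}\le\delta .$$
Then $\phi_\sigma=hR_\alpha h^{-1}$ for some $\sigma$ and some $h$ with $\|h-\mathrm{id}\|_{C^1}\le\eta$. If this $\phi_\sigma$ is smooth, $h$ can be taken smooth.

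*Proof.* Choose $\nu$ and $\delta$ so that Herman's theorem applies to all smooth maps within $2\delta$ of $R_\alpha$ in $C^\nu$, with $|\lambda|\le\eta$ and $\|h-\mathrm{id}\|_{C^2}\le\eta$.

Suppose first that $\phi_\sigma$ is continuous in $\sigma$ in $C^\infty$. Averaging the lifted identity $\phi_\sigma(h(x))=h(x+\alpha)+\lambda$ over $x$ shows that $\alpha+\lambda$ is the mean of $\phi_\sigma\circ h-h$. Hence $|\lambda(\phi_\sigma)-\sigma|_\infty\le\delta$. By Brouwer's theorem, $\sigma\mapsto\sigma-\lambda(\phi_\sigma)$ has a fixed point in the cube, and there $\lambda=0$.

In general, mollify $\phi_\sigma-R_{\alpha+\sigma}$ and apply the preceding case. The resulting conjugacies are bounded in $C^2$. Along a subsequence the parameters converge and the conjugacies converge in $C^1$, which gives $h$.

Finally, suppose that this $\phi=\phi_\sigma$ is smooth, and write $\phi=R_\lambda\tilde hR_\alpha\tilde h^{-1}$ with $\tilde h$ smooth. Its rotation vector forces $\lambda=0$ (compare Karaliolios, 2018). Indeed,
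$$\tilde h^{-1}\phi\tilde h(x)=x+\alpha+M(x)\lambda,\qquad\|M(x)-I\|\le\tfrac12 .$$
The deviation of the $n$th iterate from $x+n\alpha$ thus has inner product at least $n|\lambda|^2/2$ with $\lambda$. The conjugacy $h$ keeps this deviation bounded. So $\lambda=0$, and we replace $h$ by $\tilde h$. ∎

### 3.2 Invariant structures

Let $\mathfrak L$ be a closed Lie algebra of real fields that is invariant under all rotations. Write $\chi_k(x)=e^{\mathrm ik\cdot x}$ and
$$V_k=\{v\in\mathbb C^N:\chi_kv\in\mathfrak L_{\mathbb C}\}.$$
Averaging over rotations shows that the $k$th Fourier coefficient of any member of $\mathfrak L$ lies in $V_k$. Also, $V_{-k}=\overline{V_k}$. The next lemma shows that if $\mathfrak L$ acts almost separately on the nodes, then it acts exactly separately on them.

**Lemma 8.** There is $\eta_0=\eta_0(N)>0$ with the following property. Suppose that each $V_{e_j}$ contains a vector $v_j$ with $j$th entry $1$ and $|v_j-e_j|\le\eta_0$. Then $\mathfrak L$ contains the constant fields, and there is a preorder $\trianglelefteq$ with $\mathfrak L\subset\mathfrak T(\trianglelefteq)$. Equality holds if every node $l$ satisfies one of these conditions:

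(i) $j\trianglelefteq l\trianglelefteq j$ for some $j\ne l$;

(ii) for some $m\ge2$, a vector in $V_{me_l}$ has nonzero $l$th entry.

*Proof.* With the bilinear dot product,
$$[\chi_kv,\chi_{k'}z]=\mathrm i\chi_{k+k'}\big((k'\cdot v)z-(k\cdot z)v\big). \tag{5}$$
Let $z\in V_k$ and $b=k\cdot v_j$. Bracketing first with $\chi_{e_j}v_j$ and then with $\chi_{-e_j}\bar v_j$ shows that $V_k$ contains
$$b(\bar b+1)z-2z_j\,p_j(k),\qquad p_j(k):=\tfrac12\big((1+\bar b)v_j+(1-b)\bar v_j\big).$$
Let $J$ be the set of indices at which some vector of $V_k$ is nonzero. Then $V_k\subset\mathbb C^J$, and $p_j(k)\in V_k$ for $j\in J$. If these vectors are independent, it follows that $V_k=\mathbb C^J$.

When $v_j=e_j$ we have $p_j(k)=e_j$. So for small $\eta_0$, independence holds at the finitely many indices $k=e_1,\dots,e_N$. This gives $e_j\in V_{e_j}$ for every $j$. Repeating the argument with $v_j=e_j$ shows that *every* $V_k$ is a coordinate subspace.

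Put $K_l=\{k:e_l\in V_k\}=-K_l$. For $k\in K_l$, formula (5) yields two rules:

- (R1) If $j\ne l$ and $k_j\ne0$, then $k\pm e_j\in K_l$.
- (R2) If $k_l\ne1$, then $k+e_l\in K_l$. If $k_l\ne-1$, then $k-e_l\in K_l$.

Since $e_l\in K_l$, rule (R2) gives $0\in K_l$. So $\mathfrak L$ contains the constants.

Declare $j\trianglelefteq l$ if $j=l$ or some $k\in K_l$ has $k_j\ne0$. If $j\trianglelefteq l$ and $j\neq l$, the rules remove the other entries of $k$ and give $ne_j\in K_l$ for all $n\in\mathbb Z$. For distinct $j,l,q$,
$$[\chi_{e_j}e_l,\chi_{e_l}e_q]=\mathrm i\chi_{e_j+e_l}e_q,$$
so $\trianglelefteq$ is transitive. By construction, $\mathfrak L\subset\mathfrak T(\trianglelefteq)$.

It remains to generate all monomials, much as in Agrachev and Sarychev (2022). In case (i),
$$[\chi_{e_j}e_l,\chi_{2e_l}e_j]=\mathrm i\chi_{e_j+2e_l}(2e_j-e_l).$$
Hence $e_j+2e_l\in K_l$, and $2e_l\in K_l$ by (R1). In both cases, (R2) now gives $\mathbb Ze_l\subset K_l$. For $j\trianglelefteq l$ with $j\ne l$,
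$$[\chi_{ne_j}e_l,\chi_ke_l]=\mathrm ik_l\chi_{k+ne_j}e_l .$$
Thus $K_l$ contains every $k$ supported on $\{j:j\trianglelefteq l\}$ with $k_l\ne0$. Rule (R2) removes the last restriction. Fourier series of smooth fields converge in $C^\infty$, so equality follows. ∎

Lemma 8 will be applied in the coordinates supplied by Lemma 7. The following result lets us return to the physical phases.

**Lemma 9.** Let Assumption 4 hold, and let $q\ne j$. If a smooth function $A$ on $\mathbb T^N$ satisfies
$$g\cdot\nabla A=\big(Z_q'(\theta_q)-Z_j'(\theta_j)\big)A,$$
then $A=0$.

*Proof.* Suppose that $d\ge2$. Take an open box whose sides are arcs between consecutive zeros. On this box, $C=AZ_j/Z_q$ is constant along the orbits of $g$, and all orbits tend to one corner $\theta^*$. The distance $\Delta_l$ to that corner in coordinate $l$ obeys $\dot\Delta_l=-(\beta_l+o(1))\Delta_l^d$ with $\beta_l>0$. Therefore
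$$|Z_l(\theta_l(t))|\sim\beta_l\big((d-1)\beta_lt\big)^{-d/(d-1)}.$$
So $Z_j/Z_q$ has the same finite limit on every orbit, while $A\to A(\theta^*)$. Hence $C$ is constant on the box. Sending $\theta_j$ to an endpoint, with the other coordinates fixed, gives $C=0$. The boxes are dense, so $A=0$.

Suppose that $d=1$. Choose an attracting zero of each $Z_l$, with slope $-\mu_l<0$. Its basin has a smooth linearizing coordinate $\xi_l$ onto $\mathbb R$, obtained by integrating $Z_l\xi_l'=-\mu_l\xi_l$. On the product of these basins, $\tilde A=A\xi_q'/\xi_j'$ satisfies
$$\tilde A(\xi)=e^{(\mu_q-\mu_j)t}\,\tilde A(e^{-\mu_1t}\xi_1,\dots,e^{-\mu_Nt}\xi_N).$$
Differentiate in $\xi$ and let $t\to\infty$. All derivatives of sufficiently high order vanish, so $\tilde A$ is a polynomial.

With the other coordinates fixed, $|\tilde A|\le\mathrm{const}/|\xi_j'|$. Since $\xi_j$ maps a bounded arc onto $\mathbb R$, there is a sequence along which $|\xi_j|$ and $|\xi_j'|$ both tend to infinity. A polynomial in $\xi_j$ that tends to zero along this sequence vanishes. The products of basins are dense, so $A=0$. ∎

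### 3.3 Universality

**Theorem 10 (Attainable maps).** Let Assumptions 1, 3 and 4 hold. There are $\nu\in\mathbb N$ and $\varepsilon>0$, depending only on $a,\tau$ and the $\omega_j,Z_j$, such that the following hold for every smooth $F$ with $\|F\|_{C^\nu}<\varepsilon$.

(i) The attainable diffeomorphisms form the closed group generated by $e^{tf}$ and $e^{tg}$, $t\in\mathbb R$.

(ii) This group equals $\mathcal T$ if every node $j$ either lies on a directed cycle or has $\hat Z_j(m)\ne0$ for some $m\ge2$.

(iii) System (3) is universal if and only if its coupling graph is strongly connected. In that case, the approximating maps can be chosen to agree exactly with the target on any given finite set.

*Proof.* **Step 1: a reversible train.** For $F=0$ we have $[f,g]=\sum_j\omega_jZ_j'\partial_j$. By continuity, there is a small $\eta>0$ such that, whenever $\|F\|_{C^1}\le\eta$ and $\|h-\mathrm{id}\|_{C^1}\le\eta$:

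- the Fourier coefficient of $h^*[f,g]$ at each $e_j$ is a nonzero multiple of a vector $v_j$ as in Lemma 8;
- for each $j$ with a higher harmonic, and one fixed such harmonic $m$, the coefficient at $me_j$ has nonzero $j$th entry.

Take $\nu$ and $\delta$ from Lemma 7. By Lemma 6(b), the family $R_{\alpha+\sigma-\tau\omega}$ belongs to the class of the uncoupled system. Hence there is a smooth family of trains $\mathbf c(\sigma)$, each beginning with a pause, whose uncoupled maps are within $\delta/2$ of $R_{\alpha+\sigma}$ in $C^\nu$. These trains have a fixed length. So for some $\varepsilon\in(0,\eta]$, their maps stay within $\delta$ of $R_{\alpha+\sigma}$ whenever $\|F\|_{C^\nu}<\varepsilon$.

Fix such an $F$. Lemma 7 gives a train with map
$$\Psi=hR_\alpha h^{-1},$$
where $h$ is smooth. By Lemma 5(c), all its blocks lie in $G$, including $e^{\tau f}$. The maps $hR_\beta h^{-1}$ are limits of powers of $\Psi$, so they also lie in $G$. Consequently $\mathfrak L=h^*\mathfrak K$ is invariant under rotations. It contains $h^*[f,g]$ by Lemma 6(a), and Lemma 8 applies.

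**Step 2: $f$ and $g$ belong to $\mathfrak K$.** Write $X\equiv Y$ if $X-Y\in\mathfrak K$. We first claim that
$$B^*Y\equiv Y\text{ for every block }B\text{ of }\Psi\quad\Longrightarrow\quad Y\in\mathfrak K. \tag{6}$$
Each $B^*$ preserves $\mathfrak K$, so the hypothesis gives $(\Psi^n)^*Y\equiv Y$ for all $n\ge1$. Hence $R_\beta^*h^*Y-h^*Y\in\mathfrak L$ for all $\beta$. Averaging over $\beta$ shows that $h^*Y$ differs from a constant field by a member of $\mathfrak L$. The constants belong to $\mathfrak L$, which proves (6).

For a block $B$ of $\Psi$, put
$$P_1=e^{rf},\qquad P_2=e^{s(f+wg)}P_1,\qquad P_3=e^{s(f-wg)}P_2 .$$
Differentiating (2) gives
$$\delta_rB=f-B^*f,\qquad \delta_sB=2P_2^*f-2B^*f .$$
The first identity, with (4) and (6), gives $f\in\mathfrak K$. Then $P_3^*f=B^*f\in\mathfrak K$, and the second identity gives $P_2^*f\in\mathfrak K$.

Suppose that $w\ne0$. A flow preserves its own generator, so
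$$P_2^*(f+wg)=f+wg_r,\qquad P_3^*(f-wg)=P_2^*(f-wg).$$
Therefore $P_3^*g\equiv P_2^*g\equiv g_r\equiv g$. Also $P_3=e^{-(\tau-r-2s)f}B\in G$, whence
$$B^*g=P_3^*g_{\tau-r-2s}\equiv P_3^*g\equiv g .$$
If $w=0$, then $B^*g=g_\tau\equiv g$ directly. By (6), $g\in\mathfrak K$. All block maps (2) now lie in $G$. They also lie in the closed group generated by the flows of $f$ and $g$, by the product formula for the flow of a sum. This proves (i).

**Step 3: identification of the group.** Let $\trianglelefteq$ be the preorder of $\mathfrak L$, and let $\mathcal D_l$ be one of its distributions. Since $h^*g\in\mathfrak T(\trianglelefteq)$, the flow of $g$ preserves $h_*\mathcal D_l$. Since $Dh$ is near the identity, this distribution has a smooth frame
$$Y_j=\partial_j+\sum_{q\trianglelefteq l}A_{qj}\partial_q,\qquad j\not\trianglelefteq l .$$
Invariance forces $[g,Y_j]=-Z_j'Y_j$. This says that $g\cdot\nabla A_{qj}=(Z_q'-Z_j')A_{qj}$, so $A_{qj}=0$ by Lemma 9. Thus $h$ preserves every $\mathcal D_l$, and
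$$h^*\mathfrak T(\trianglelefteq)=\mathfrak T(\trianglelefteq).$$

In particular $f\in\mathfrak K\subset\mathfrak T(\trianglelefteq)$, so $j\preceq l$ implies $j\trianglelefteq l$. Under the hypothesis of (ii), every node therefore meets one of the two conditions of Lemma 8. It follows that $\mathfrak K=\mathfrak T(\trianglelefteq)\supset\mathfrak T(\preceq)$. Lemma 5(b) gives $\mathcal T\subset G$. The reverse inclusion was noted when $\mathcal T$ was defined. This proves (ii).

**Step 4: universality and interpolation.** We have $\mathcal T=\mathrm{Diff}_0$ exactly when the graph is strongly connected. In that case every node lies on a cycle, so (ii) gives the equivalence in (iii), and $\mathfrak K$ contains all fields.

Given a target $\psi$ and $M$ distinct points, choose fields $X_1,\dots,X_{MN}$ whose values at the $M$ image points form a basis of $\mathbb R^{MN}$. The family $e^{\sigma_1X_1}\cdots e^{\sigma_{MN}X_{MN}}\psi$ belongs to $\mathcal A$. Its evaluation at the given points has an invertible derivative at $\sigma=0$. By the inverse function theorem, approximating families of trains take exactly the required values at parameters tending to $0$. ∎

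**Corollary 11.** In the setting of Theorem 10, suppose that the graph is strongly connected.

(i) The closed-loop map of any smooth feedback law over any finite time is attainable. The feedback may even act separately on every oscillator.

(ii) Any smooth positive probability density on $\mathbb T^N$ can be carried arbitrarily close to any other by a train.

(iii) Every structurally stable map in $\mathrm{Diff}_0$ is topologically conjugate to the period map of a train.

(iv) For any distinct patterns $\theta^1,\dots,\theta^M$, there is a train whose period map has these points as exponentially stable fixed points. Almost every orbit converges to one of them.

*Proof.* Closed-loop maps belong to $\mathrm{Diff}_0$, which gives (i). This group acts transitively on smooth positive probability densities (Moser, 1965), which gives (ii). Part (iii) follows from the definition of structural stability.

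For (iv), the time-one map of $-\sin(M\theta_1)\partial_1-\sum_{j\ge2}\sin\theta_j\,\partial_j$ is Morse–Smale with exactly $M$ sinks. Conjugate it by a diffeomorphism that carries the sinks to the given patterns. Approximate the result with exact interpolation at these points. Morse–Smale maps form an open set and are structurally stable (Palis and Smale, 1970). So every orbit of the approximation converges to a hyperbolic fixed point, and the given patterns are the only sinks. The remaining stable manifolds have measure zero. ∎

**Example 12.** Take distinct gains $b_j>0$ in the Kuramoto network
$$\dot\theta_j=\omega+\frac KN\sum_l\sin(\theta_l-\theta_j)+b_j\sin\theta_j\,u .$$
For $K=0$, every period map is a product of Möbius maps of the circle, so the period maps lie in a group of dimension $3N$. For all sufficiently small $K>0$ the network is universal, although without input it synchronizes from almost every state.

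**Remark 13.** A bound on the coupling is necessary. If $Z_1=\sin\theta_1$ and $F_1=K\cos\theta_1+\sin\theta_2$ with $K>\omega_1+1$, no input takes the state out of the strip $0\le\theta_1\le\pi$. Some heterogeneity is also necessary, since two identical, symmetrically coupled oscillators cannot leave the diagonal.

## 4. Limit-Cycle Oscillators

Phase reduction is accurate over limited times, whereas the trains above may be very long. Theorem 10 therefore does not transfer directly to a full neuron model. We now take (1) to be
$$\dot x_j=f_j(x_j)+\varepsilon F_j(x)+g_j(x_j)u,\qquad x_j\in\mathbb R^{n_j}, \tag{7}$$
where each $f_j$ has an exponentially stable limit cycle of angular frequency $\omega_j$.

Near its cycle, oscillator $j$ has a smooth asymptotic phase $\theta_j$ (Guckenheimer, 1975). Its response curve $Z_j$ is the restriction of $\nabla\theta_j\cdot g_j$ to the cycle. Add transverse coordinates $y$, normalized by periodic quadratic Lyapunov functions. On a thin tube $U=\mathbb T^N\times\{|y|\le\rho\}$, the unforced system becomes
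$$\dot\theta=\omega+\varepsilon F^\theta(\theta,y),\qquad \dot y=Y(\theta,y)+\varepsilon F^y(\theta,y). \tag{8}$$
Here $Y(\theta,0)=0$ and $\partial_yY+\partial_yY^\top\le-2\kappa I$ for some $\kappa>0$.

We may decrease $a$, since this only restricts the input. Then, for small $\varepsilon$, every train maps $U$ into itself. Set $\iota_0(\theta)=(\theta,0)$ and $\Pi_0(\theta,y)=\theta$. The averaged coupling is
$$H(\theta)=\lim_{T\to\infty}\frac1T\int_0^TF^\theta(\theta+\omega t,0)\,dt .$$
This limit exists in $C^\infty$, since it retains the Fourier modes with $k\cdot\omega=0$. The *averaged graph* has an edge $j\to l$ if $j\ne l$ and $\partial_jH_l\not\equiv0$. Edges require resonant frequencies. The main case is a common frequency, with detuning of order $\varepsilon$ included in $F$.

### 4.1 Reduction to an attracting torus

Let $\mathcal A_0$ consist of the families $\psi_\sigma$ with the following property: there are smooth families of trains, depending on $\varepsilon$, whose maps for (7) converge to $\iota_0\psi_\sigma\Pi_0$ on $U$ as $\varepsilon\to0^+$.

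**Lemma 14.** Suppose that Assumption 3 holds and the averaged graph is strongly connected. Then $\mathcal A_0$ is a closed class, and its Lie algebra $\mathfrak K_0$ contains every smooth field.

*Proof.* The class is stable under limits, and it is stable under composition because $\Pi_0\iota_0=\mathrm{id}$.

Consider $n$ consecutive pauses, where $\varepsilon\to0$, $n\to\infty$, $n\tau\varepsilon\to T\ge0$, and $n\tau\omega\to\beta$ in $\mathbb T^N$. We claim that their map converges to
$$\iota_0R_\beta e^{TH}\Pi_0 . \tag{9}$$
By (8), $|y(t)|\le\rho e^{-\kappa t}+O(\varepsilon)$. First-order averaging (Sanders et al., 2007) then gives $\theta(t)-\omega t=e^{\varepsilon tH}(\theta(0))+o(1)$, uniformly on times of order $1/\varepsilon$. This proves uniform convergence.

Let $(\xi,\zeta)$ be a derivative of $(\theta(t),y(t))$ with respect to the initial state. If all derivatives of lower order are bounded, then
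$$\tfrac d{dt}|\xi|\le C\varepsilon(1+|\xi|+|\zeta|),\qquad \tfrac d{dt}|\zeta|\le-\tfrac\kappa2|\zeta|+C(1+|\xi|).$$
Gronwall's inequality and induction bound every derivative on these time intervals. Hence the convergence to (9) holds in $C^\infty$.

The returns of $n\tau\omega$ to any neighborhood of $0$ have bounded gaps. So (9) puts the identity, $R_{\pm\tau\omega}$, and $e^{TH}$ for $T\ge0$ in $\mathcal A_0$. In particular, $\mathcal A_0$ is a closed class.

Let $B^0_c$ be the block map of (7) at $\varepsilon=0$. Placing a block between two long pauses shows that $\Pi_0B^0_{c(\sigma)}\iota_0\in\mathcal A_0$ for small amplitudes. To first order in $w$, this is the block map of (3) with $F=0$. The proof of Lemma 6 uses only that order. Thus $\mathfrak K_0$ contains $\partial_j$, $\cos\theta_j\,\partial_j$ and $\sin\theta_j\,\partial_j$, and Lemma 8 applies to it.

For small $t>0$, Lemma 7 makes some $R_{\alpha+\sigma}e^{tH}$ smoothly conjugate to $R_\alpha$. By Lemma 5, $(e^{tH})^*\partial_j\in\mathfrak K_0$. Differentiation at $t=0$ gives $\partial_jH\in\mathfrak K_0$. By periodicity, $\partial_jH_l\not\equiv0$ implies $\partial_j^2H_l\not\equiv0$. So every averaged edge $j\to l$ satisfies $j\trianglelefteq l$. Strong connectivity and Lemma 8 finish the proof. ∎

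Lemma 14 gains accuracy only by weakening the coupling. To work at a fixed coupling, we need an exact reduction.

**Lemma 15.** For every $\eta>0$ there are $\nu,\delta,\mu>0$ with the following property. Let $W_\sigma:U\to U$, $\sigma\in[-\delta,\delta]^N$, be smooth in all variables, with
$$\|W_\sigma-\iota_0R_{\alpha+\sigma}\Pi_0\|_{C^{\nu+1}}\le\mu .$$
Then, for some $W=W_\sigma$, there are smooth maps $\iota:\mathbb T^N\to U$ and $\Pi:U\to\mathbb T^N$ such that
$$\Pi\iota=\mathrm{id},\qquad W\iota=\iota R_\alpha,\qquad W^n-\iota R_{n\alpha}\Pi\to0\ \text{ in }C^\infty .$$
Moreover, $\iota$, $\Pi$ and $D\Pi\circ\iota$ are uniformly within $\eta$ of $\iota_0$, $\Pi_0$ and $D\Pi_0$.

*Proof.* Take $\nu,\delta$ from Lemma 7 for a tolerance $\eta'$ much smaller than $\eta$, and then take $\mu$ small.

*An invariant graph.* We use the graph transform (see Fenichel, 1971). If $y=\gamma(\theta)$ is a graph in $U$ with $\|\gamma\|_{C^{\nu+1}}\le1$, its image under $W_\sigma$ is a graph of $C^{\nu+1}$ norm $O(\mu)$. The transform contracts the uniform norm by a factor $O(\mu)$.

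The iterates $\gamma_n$ of the zero graph therefore converge exponentially in $C^0$, and also in $C^\nu$, to an invariant graph $\gamma$. This graph depends continuously on $\sigma$. Vertical distances to it shrink by a factor $O(\mu)$ at each step. The induced maps $\phi_\sigma=\Pi_0W_\sigma(\mathrm{id},\gamma)$ satisfy the hypothesis of Lemma 7. Fix $\sigma$ such that $\phi=\phi_\sigma=hR_\alpha h^{-1}$, with $h$ of class $C^1$.

*Smoothness.* Call a sequence of smooth maps *tempered* if each of its derivatives is $O(e^{bn})$ for every $b>0$. The interpolation inequality
$$\|v\|_{C^m}^2\le C_m\|v\|_{C^0}\|v\|_{C^{2m}}$$
shows that a tempered sequence converging exponentially in $C^0$ converges in $C^\infty$.

Along the graph, $DW^n$ is bounded, because its tangential part is conjugate to a rotation and its normal part contracts. Given $b>0$, there is thus an $n_0$ with $\|DW^{n_0}\|<e^{bn_0}$ near the graph. All orbits enter and remain in this neighborhood after a bounded time, so $\|DW^n\|=O(e^{bn})$ on $U$. The chain rule and induction on the order show that $(W^n)$ is tempered.

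The map $\Pi_0W^n\iota_0$ is the composition of the maps $\Pi_0W(\mathrm{id},\gamma_k)$ for $k<n$. These converge to $\phi$ in $C^1$, and $D\phi^{-n}$ is bounded. Grouping factors as above bounds the derivative of $(\Pi_0W^n\iota_0)^{-1}$ by $O(e^{bn})$, so these inverses are tempered too. Since
$$(\mathrm{id},\gamma_n)=W^n\iota_0\,(\Pi_0W^n\iota_0)^{-1},$$
the sequence $(\gamma_n)$ is tempered. Hence $\gamma$ and $\phi$ are smooth, and by Lemma 7 we may take $h$ smooth. Put $\iota=(h,\gamma\circ h)$.

*The phase map.* The maps $R_{-n\alpha}h^{-1}\Pi_0W^n$ are tempered, and consecutive ones differ by at most $(C\mu)^{n+1}$. Their limit $\Pi$ is smooth and satisfies $\Pi\iota=\mathrm{id}$ and $\Pi W=R_\alpha\Pi$. The difference $W^n-\iota R_{n\alpha}\Pi$ is tempered and exponentially small in $C^0$, so it tends to zero in $C^\infty$.

The maps $\iota$ and $\Pi$ are within $O(\eta'+\mu)$ of $\iota_0$ and $\Pi_0$. Differentiating $\Pi W=R_\alpha\Pi$ in $y$ along the graph gives $\sup\|\partial_y\Pi\|\le C\mu\sup\|\partial_\theta\Pi\|$ there. Together with $D\Pi\,D\iota=I$, this yields $D\Pi\circ\iota=D\Pi_0+O(\eta'+\mu)$. ∎

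### 4.2 Universality

**Theorem 16 (Full oscillator models).** For (7), let Assumptions 1 and 3 hold, and let the averaged graph be strongly connected. For every $\eta>0$ there is $\varepsilon_0>0$ such that the following holds for each fixed $\varepsilon\in(0,\varepsilon_0)$. There are smooth maps $\iota:\mathbb T^N\to U$ and $\Pi:U\to\mathbb T^N$, uniformly within $\eta$ of $\iota_0$ and $\Pi_0$, such that $\Pi\iota=\mathrm{id}$ and
$$\iota\circ\psi\circ\Pi\ \text{ is attainable on }U\text{ for every }\psi\in\mathrm{Diff}_0 .$$

*Proof.* We may decrease $\eta$. Take $\nu,\delta,\mu$ from Lemma 15, with $\mu\le\eta$. Define
$$X^1=\sum_j\sin\theta_j\,\partial_j,\qquad X^2=\Big(\sum_j\sin\theta_j\Big)\sum_l\partial_l,\qquad \Gamma_{\sigma,p}=R_{\alpha+\sigma}e^{p_1X^1}e^{p_2X^2},$$
for $\sigma\in[-\delta,\delta]^N$ and $p\in[-\delta,\delta]^2$. By Lemma 14, for all small $\varepsilon>0$ there is a smooth family of train maps $W_{\sigma,p}$ within $\mu$ of $\iota_0\Gamma_{\sigma,p}\Pi_0$. The distance is measured in $C^{\nu+1}$, jointly in the state and the parameters. This determines $\varepsilon_0$.

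Fix $\varepsilon$, and apply Lemma 15 to $W_{\sigma,0}$. We obtain $W=W_{\sigma^*,0}$, $\iota$ and $\Pi$.

Let $\mathcal A$ now consist of the families $\psi_\sigma$ for which $\iota\psi_\sigma\Pi$ is a limit of families of train maps, at this fixed $\varepsilon$. The powers of $W$ accumulate at every $\iota R_\beta\Pi$. So $\mathcal A$ is a closed class containing all rotations, and its Lie algebra $\mathfrak K$ is invariant under them.

Choose $n\to\infty$ with $n\alpha\to0$ in $\mathbb T^N$. Then
$$W^nW_{\sigma^*,p}W^n\to\iota\,(\Pi W_{\sigma^*,p}\iota)\,\Pi ,$$
smoothly in $p$. The middle factor equals $R_\alpha$ at $p=0$, so it is a diffeomorphism for small $p$. Lemma 5(a) gives
$$\tilde X^q:=\partial_{p_q}\big(\Pi W_{\sigma^*,p}\iota\big)\big|_{p=0}\in\mathfrak K,\qquad q=1,2 .$$
By the last assertion of Lemma 15, $\tilde X^q=X^q+O(\eta)$ uniformly.

At the index $e_j$, the Fourier coefficients of $X^1$ and $X^2$ are $e_j/(2\mathrm i)$ and $(1,\dots,1)/(2\mathrm i)$. For small $\eta$, the field $\tilde X^1$ therefore verifies the hypothesis of Lemma 8. The field $\tilde X^2$ forces $j\trianglelefteq l$ for all $j,l$. Hence $\mathfrak K$ contains every field, and Lemma 5(b) gives $\mathrm{Diff}_0\subset\mathcal A$. ∎

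**Corollary 17.** In the setting of Theorem 16, let $\psi\in\mathrm{Diff}_0$ be $C^1$ structurally stable. There is a train whose period map has an invariant torus attracting all of $U$, on which it is topologically conjugate to $\psi$.

*Proof.* Near $\iota(\mathbb T^N)$, use the coordinates $x=\Pi(\theta,y)$ and $\tilde y=y-\gamma(\theta)$. In these coordinates, $\iota\psi\Pi$ is $(x,\tilde y)\mapsto(\psi(x),0)$. A sufficiently close train map sends $U$ into this chart. The graph transform from Lemma 15 gives an attracting invariant graph whose induced map is as $C^1$-close to $\psi$ as desired. ∎

**Example 18.** Consider identical conductance-based neurons with an exponentially stable firing cycle, weakly coupled by gap junctions on a connected graph. Let one electrode inject the currents $b_ju$, with distinct gains $b_j>0$. Theorem 16 applies if the neuron's response curve has a nonzero first harmonic and its averaged pairwise interaction is not constant. Both conditions can be checked on a single neuron.

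## 5. Conclusion

We characterized universality under one small, charge-balanced input for weakly coupled phase oscillators satisfying Assumptions 3 and 4. The amplitude and charge constraints do not reduce the closure of the set of period maps, and strong connectivity decides whether that closure contains all of $\mathrm{Diff}_0$. For heterogeneous limit-cycle oscillators with weak, strongly connected averaged coupling, the same maps can be approximated on an attracting torus. In these models, a repeated pattern can replace the attractors of the network without measuring its state.

These are existence results for a known, noise-free model. They prescribe the state only at the end of each train, and the coupling thresholds are not explicit and may depend on $N$. Bounding the length of a train in terms of accuracy and network size is an open problem, as is controlling the motion within a period.
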